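\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Positive Z-eigenpairs of Nonnegative Tensors: All Possible Counts and Convergence of Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

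\begin{abstract}
Let $m\geqslant3$, $n\geqslant2$ and $E=((m-1)^n-1)/(m-2)$. Kuo, Lin and Liu proved that an irreducible nonnegative tensor of order $m$ and dimension $n$ has an odd number of positive Z-eigenpairs, counting multiplicities, if these are isolated. We show that the numbers which occur are exactly the odd integers from $1$ to $E$. Each is attained by a positive tensor, which can be taken symmetric when $m$ is odd. For symmetric tensors of even order the number is at most $E-n+1$. We also prove the conjecture of Kuo, Lin and Liu that their homotopy curve, with a generic starting vector, converges for every nonnegative tensor. The curve has finite length, and its error at the parameter $t$ is $O((1-t)^{1/E})$.
\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{Positive Z-eigenpairs of Nonnegative Tensors}{Positive Z-eigenpairs of Nonnegative Tensors}

\section{Introduction}

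A real tensor of order $m$ and dimension $n$ is an array $\A=[\A_{i_1,\ldots,i_m}]$ whose indices range over $\{1,\ldots,n\}$. We write $\R^{[m,n]}$ for the space of these arrays. The Z-eigenpairs of Lim \cite{Lim} and Qi \cite{Qi} are the real solutions of $\A\bx^{m-1}=\lambda\bx$, $\|\bx\|=1$. When $\A$ is nonnegative, the solutions needed in applications such as multilinear PageRank \cite{GLY} are the nonnegative ones. Throughout the paper $m\geqslant3$, and
\[
d=m-1,\qquad E_n=1+d+\cdots+d^{n-1}=\frac{(m-1)^n-1}{m-2}.
\]

An irreducible nonnegative matrix has exactly one positive unit eigenvector. Chang, Pearson and Zhang \cite{CPZ} showed that a tensor can have three. Kuo, Lin and Liu \cite{KLL} proved that an irreducible nonnegative tensor has an odd number of positive Z-eigenpairs, counting multiplicities, provided that they are isolated. They also constructed a homotopy curve which converges to a nonnegative Z-eigenpair under an isolation hypothesis, and conjectured that this hypothesis is unnecessary. Later algorithms include Newton-type iterations with local quadratic convergence \cite{GLL} and a continuation method for multilinear PageRank problems without singular points \cite{BP}.

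Without sign conditions, the number of eigenvectors is well understood. Cartwright and Sturmfels \cite{CS} showed that a generic tensor has $E_n$ complex eigenvectors up to scaling. Kozhasov \cite{Koz} proved that all of them can be real, as conjectured in \cite{ASS}. This does not determine how many can be positive for a nonnegative tensor, because a change of basis that moves the eigenvectors into the positive orthant need not produce nonnegative entries. For matrices, for instance, all $n$ eigenvectors can be real, but a positive matrix has only one positive eigenvector. We are not aware of an earlier determination of the possible numbers for general $m$ and $n$.

Our contributions, for all $m\geqslant3$ and $n\geqslant2$, are the following.

\begin{itemize}
\item For \textit{the number of positive Z-eigenpairs} of an irreducible nonnegative tensor, assumed isolated and counted with multiplicities:
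\begin{itemize}
\item[1.] The possible numbers are exactly the odd integers in $[1,E_n]$. Each is attained by a positive tensor whose positive Z-eigenpairs are simple (see Theorem \ref{thm:main}). In particular, unless $m$ and $n$ are both even, there is a positive tensor with $E_n$ distinct complex eigenvectors up to scaling, all of which are positive.
\item[2.] If $m$ is odd, all these numbers are attained by symmetric positive tensors. This strengthens the reality statement of \cite{Koz} in odd order. If $m$ is even, the number is at most $E_n-n+1$ for a symmetric tensor (see Theorem \ref{thm:sym}).
\end{itemize}
\item For \textit{the homotopy curve} of \cite{KLL}: for every nonnegative tensor and a generic starting vector, the curve has finite length and converges to a nonnegative Z-eigenpair, with error $O((1-t)^{1/E_n})$ (see Corollary \ref{cor:conv}). This proves the conjecture. No exponent larger than $1/(d^{n-1}+1)$ is valid for all nonnegative tensors (see Example \ref{ex:slow}).
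\end{itemize}

The hardest case is that of even order. There $E_n$ is even for even $n$, so the parity theorem prevents us from reaching $E_n$ by adding one coordinate at a time without loss. We instead add two coordinates at a time, using a special pair of plane curves.

Section 2 fixes the notation and recalls known results. Section 3 determines the possible numbers of positive Z-eigenpairs. Section 4 treats the homotopy curve. Two examples are given in Section 5, and Section 6 concludes the paper.

\section{Preliminaries}

The nonnegative and the positive tensors form the sets $\R^{[m,n]}_{\geqslant0}$ and $\R^{[m,n]}_{>0}$. We write $\be$ for the vector of ones, $\circ$ for the outer product, and $\|\cdot\|$ for the $2$-norm. The vector $\A\bx^d$ has components
\[
(\A\bx^d)_i=\sum_{i_2,\ldots,i_m}\A_{i,i_2,\ldots,i_m}x_{i_2}\cdots x_{i_m}.
\]
Every homogeneous polynomial map $F:\R^n\to\R^n$ of degree $d$ has the form $F(\bx)=\A\bx^d$. If every monomial of degree $d$ has a positive coefficient in every $F_i$, then we can take $\A>0$. We will use the identities
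\begin{equation}\label{eq:E}
E_{n+1}=dE_n+1,\qquad E_{n+2}=E_n+d^{n}(d+1).
\end{equation}
The number $E_n$ is even exactly when $m$ and $n$ are both even.

A solution of a square system is \textit{nondegenerate} if the Jacobian matrix is invertible there. By the implicit function theorem, finitely many nondegenerate real solutions persist under small real perturbations of the system, together with any strict inequalities that they satisfy.

\subsection{Tensor eigenvalues and eigenvectors}

The Z-eigenpairs $(\lambda,\bx)$ of $\A$ are the real solutions of
\begin{equation}\label{eq:Z}
\A\bx^d-\lambda\bx=\mathbf 0,\qquad \bx^\top\bx-1=0 .
\end{equation}
The words \textit{isolated} and \textit{multiplicity} refer to \eqref{eq:Z} as a system on $\mathbb C^{n+1}$.

\begin{Definition}
Let $F(\bx)=\A\bx^d$. An eigenpoint of $\A$, or of $F$, is a line $\mathbb C\bx$ with $\bx\neq\mathbf 0$ and $F(\bx)=\lambda\bx$ for some $\lambda$. It is positive if it contains a positive vector. It is simple if $DF(\bx)-\lambda I$ induces an invertible map on $\mathbb C^n/\mathbb C\bx$.
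\end{Definition}

The induced map is well defined because $DF(\bx)\bx=d\lambda\bx$. Suppose that $\bx$ is normalized by $\bx^\top\bx=1$, by $\be^\top\bx=1$ or by $x_i=1$. The tangent space of the normalizing hypersurface is a complement of $\mathbb C\bx$. Hence the eigenpoint is simple if and only if $(\bx,\lambda)$ is a nondegenerate solution of $F(\bx)=\lambda\bx$ together with the normalization.

\begin{Theorem}[{\cite[Theorem 1.2 and Example 2.2]{CS}}]\label{thm:CS}
Every complex tensor outside a proper algebraic subset has exactly $E_n$ eigenpoints, and they are simple. The same holds in the space of symmetric tensors.
\end{Theorem}

Since simple eigenpoints persist under perturbation, no tensor has more than $E_n$ of them.

A tensor is \textit{reducible} if there is a nonempty proper subset $S$ of $\{1,\ldots,n\}$ such that $\A_{i_1,\ldots,i_m}=0$ whenever $i_1\in S$ and $i_2,\ldots,i_m\notin S$. Otherwise it is \textit{irreducible}. Positive tensors are irreducible, and every nonnegative Z-eigenpair of an irreducible nonnegative tensor is positive \cite{CPZ}.

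\begin{Theorem}[{\cite[Corollary 3.8]{KLL}}]\label{thm:odd}
Let $\A\in\R^{[m,n]}_{\geqslant0}$ be irreducible, with isolated positive Z-eigenpairs. Then their number $N(\A)$, counting multiplicities, is odd.
\end{Theorem}

In constructing positive tensors, only some of the coefficients need to be controlled.

\begin{Definition}
A homogeneous polynomial map $F:\R^n\to\R^n$ of degree $d$ is admissible if, for each $i$, every monomial of $F_i$ that is not divisible by $x_i$ has a nonnegative coefficient.
\end{Definition}

The next lemma uses a shift of the kind familiar from the shifted power method \cite{KM}.

\begin{Lemma}\label{lem:shift}
If an admissible map has $k$ simple positive eigenpoints, then some tensor in $\R^{[m,n]}_{>0}$ has at least $k$ simple positive eigenpoints.
\end{Lemma}

\begin{proof}
Adding $M(\be^\top\bx)^{d-1}\bx$ to $F$ changes neither the eigenpoints nor the induced maps on $\mathbb C^n/\mathbb C\bx$. For large $M$ it makes all coefficients nonnegative. Now add $\delta(\be^\top\bx)^d\be$ with $\delta>0$ small.
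\end{proof}

\subsection{The linear homotopy}

Given $\A\in\R^{[m,n]}_{\geqslant0}$ and $\bc\in\R^n_{>0}$, put $\A(t)=(1-t)\,\bc\circ\cdots\circ\bc+t\A$ and
\begin{equation}\label{eq:H}
H_{\rm Z}(\bx,\lambda,t)=
\begin{pmatrix}\A(t)\bx^d-\lambda\bx\\ \bx^\top\bx-1\end{pmatrix}.
\end{equation}
The only nonnegative Z-eigenpair of $\A(0)$ is $(\|\bc\|^m,\bc/\|\bc\|)$. It is simple, since the induced map is $-\|\bc\|^mI$.

\begin{Theorem}[{\cite[Theorems 3.2 and 3.4]{KLL}}]\label{thm:curve}
For almost every $\bc\in\R^n_{>0}$, the point $\mathbf 0$ is a regular value of $H_{\rm Z}$ on $\R^{n+1}_{>0}\times[0,1)$, and the maximal solution curve $(\bx(s),\lambda(s),t(s))$, $0\leqslant s<s_{\max}$, starting at $t=0$ and parameterized by arc length, satisfies $t(s)\to1$ as $s\to s_{\max}$.
\end{Theorem}

We call such a vector $\bc$ \textit{generic}.

We also use standard facts about semialgebraic sets \cite{BCR}. Such a set is a finite union of smooth semialgebraic manifolds. The critical values of a smooth semialgebraic map form a semialgebraic set of smaller dimension than the target (Sard's theorem). A bounded semialgebraic function on $(t_0,1)$ is given near $1$ by a convergent power series in $(1-t)^{1/q}$ for some integer $q\geqslant1$ (Puiseux's theorem).

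\section{The number of positive Z-eigenpairs}

We first construct tensors with as many positive Z-eigenpairs as possible, separately for odd and even order. We then obtain the intermediate numbers by deformation.

\subsection{Tensors of odd order}

In this subsection $d$ is even. As in Kozhasov's construction \cite{Koz}, which builds on work of Gichev \cite{Gi}, we perturb a rotationally invariant function and realize the recursion $E_{n+1}=dE_n+1$. To control the signs, we carry out the whole construction near one coordinate vector. Call a monomial \textit{even} if all its exponents are even.

\begin{Lemma}\label{lem:local}
Let $d$ be even and $k\geqslant0$. There is a polynomial $p$ on $\R^k$ of degree at most $d+1$ such that
\begin{itemize}
\item[(i)] only even monomials of $p$ have negative coefficients, and $\nabla p(\mathbf 0)>0$;
\item[(ii)] the system $\nabla p(\bv)=\|\bv\|^d\bv$ has at least $E_{k+1}$ nondegenerate solutions in $\R^k_{>0}$.
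\end{itemize}
\end{Lemma}

\begin{proof}
For $k=0$ the space is a single point and we take $p=0$. Given $p$ on $\R^k$ and $\delta>0$, put
\[
\tilde p(\bv,y)=p(\bv)+\int_0^y\prod_{j=1}^d(s/\delta-j)\,ds .
\]
Since $d$ is even, the coefficient of $y^i$ has sign $(-1)^{i-1}$ for $1\leqslant i\leqslant d+1$. Thus $\tilde p$ satisfies (i). Its system is
\begin{equation}\label{eq:local}
\nabla p(\bv)=(\|\bv\|^2+y^2)^{d/2}\bv,\qquad
\prod_{j=1}^d(y/\delta-j)=(\|\bv\|^2+y^2)^{d/2}y .
\end{equation}

First substitute $y=\delta\sigma$. As $\delta\to0$, the system tends to
\[
\nabla p(\bv)=\|\bv\|^d\bv,\qquad \prod_{j=1}^d(\sigma-j)=0.
\]
For small $\delta$ this gives $dE_{k+1}$ nondegenerate positive solutions of \eqref{eq:local}, all with $y=O(\delta)$.

Next put $R=\delta^{-d}$, $y=R\sigma$ and $\bv=R^{-d}\bw$. With $\rho=(\sigma^2+R^{-2d-2}\|\bw\|^2)^{d/2}$, the system becomes
\[
\nabla p(R^{-d}\bw)=\rho\bw,\qquad \prod_{j=1}^d(\sigma-j\delta/R)=\rho\sigma .
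\]
Its limit is $\nabla p(\mathbf 0)=\sigma^d\bw$, $\sigma^d=\sigma^{d+1}$, which has the nondegenerate positive solution $\sigma=1$, $\bw=\nabla p(\mathbf 0)$. This gives one more solution of \eqref{eq:local}, with $y\to\infty$. The total is $dE_{k+1}+1=E_{k+2}$.
\end{proof}

\begin{Proposition}\label{prop:oddorder}
If $m$ is odd, then some symmetric tensor in $\R^{[m,n]}_{>0}$ has $E_n$ simple positive eigenpoints.
\end{Proposition}

\begin{proof}
Take $p$ from Lemma \ref{lem:local} with $k=n-1$. Then
\[
\Phi(\bv)=p(\bv)-\|\bv\|^{d+2}/(d+2)
\]
has at least $E_n$ nondegenerate positive critical points. Put
\[
Z(\bu)=\sum_{j=0}^{d/2}\binom{m/2}{j}\|\bu\|^{2j},\qquad \beta=\binom{m/2}{d/2+1}>0 .
\]
Every even monomial of degree at most $m$ has a positive coefficient in $Z$. The binomial series gives
\begin{equation}\label{eq:taylor}
Z(\bu)(1+\|\bu\|^2)^{-m/2}=1-\beta\|\bu\|^{d+2}+O(\|\bu\|^{d+4}).
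\end{equation}
Define a form $f$ of degree $m$ on $\R^n$ by
\[
f(\bu,1)=Z(\bu)+(d+2)\beta\,\epsilon^{d+2}p(\bu/\epsilon).
\]
The coefficients of the second term are $O(\epsilon)$, and they are negative only at even monomials. So $f$ has nonnegative coefficients for small $\epsilon>0$. By \eqref{eq:taylor},
\[
\frac{f(\epsilon\bv,1)}{(1+\epsilon^2\|\bv\|^2)^{m/2}}
=1+(d+2)\beta\,\epsilon^{d+2}\bigl(\Phi(\bv)+\epsilon^2\Psi(\bv,\epsilon)\bigr)
\]
with $\Psi$ real analytic. The left side is the restriction of $f$ to the unit sphere, written in a chart. For small $\epsilon>0$ this restriction therefore has $E_n$ nondegenerate positive critical points.

Let $\A\geqslant0$ be the symmetric tensor with $\nabla f(\bx)=m\A\bx^d$. Nondegenerate critical points of $f$ on the sphere are simple eigenpoints of $\A$. They persist when we add a small positive multiple of $\be\circ\cdots\circ\be$.
\end{proof}

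\subsection{Tensors of even order}

In this subsection $d\geqslant3$ is odd. We realize the second identity in \eqref{eq:E}. In the following lemma, (a) gives admissibility, (b) supplies the new eigenpoints, and (c) allows the construction to be repeated.

\begin{Lemma}\label{lem:plane}
Let $d\geqslant3$ be odd and $\eta>0$. There are $C,U,V\in\R[y,z]$ of degree at most $d$, and a number $\gamma>0$, with the following properties.
\begin{itemize}
\item[(a)] $C(0,0)=1$, $U(0,0)>0$ and $V(0,0)>0$. The polynomials $U(0,z)$ and $V(y,0)$, and the homogeneous part of $C$ of degree $d$, have nonnegative coefficients.
\item[(b)] The system $C=0$, $yV-zU=0$ has $d(d+1)$ nondegenerate positive solutions, and $U>0$ at each of them.
\item[(c)] The system $C=U=0$ has $d^2$ nondegenerate positive solutions, and $|V/(\gamma z^d)-1|<\eta$ at each of them.
\end{itemize}
\end{Lemma}

\begin{proof}
It suffices to obtain $C(0,0)>0$, since $C$ can be rescaled. For a polynomial $P$ in one variable, $P_j$ denotes its coefficient of degree $j$.

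\textit{Step 1: an algebraic identity.} Let $r>d+1$, and let $h$ be a monic real polynomial of degree $d+1$. Define
\[
\mu=\frac{h(1-r)}{r},\qquad P(z)=\frac{h(1+z)+\mu z}{r+z},\qquad
T(z)=(z-b)\prod_{j=1}^{d-1}(z-j),
\]
where $b$ is determined by $T(-1)=P(-1)$. The choice of $\mu$ makes $P$ a monic polynomial of degree $d$. Hence
\[
Q(z)=\frac{T(z)-P(z)}{1+z}
\]
is a polynomial of degree at most $d-2$. Put
\[
K(y)=\kappa+2^{d+1}\sum_{j=1}^{d-2}y^j,\qquad J(z)=Q(z)+K(1+z),
\]
where $\kappa$ is determined by $J(0)=0$. Finally let
\begin{align*}
C(y,z)&=P(z)+y\bigl(J(z)-K(y)\bigr),\qquad U=\mu,\\
V(y,z)&=\frac{h(1+z-y)-(r+y+z)\,C(y,z)+\mu z}{y}.
\end{align*}
The last numerator vanishes at $y=0$, so $V$ is a polynomial of degree at most $d$. The part of $C$ of degree $d$ is $z^d$, and $C(0,0)=P(0)=h(1)/r$. Direct substitution gives
\begin{align}
C(1+z,z)&=T(z),\label{eq:line}\\
yV-zU&=h(1+z-y)-(r+y+z)\,C,\label{eq:syz}\\
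V(y,0)&=\frac{h(1-y)-h(1)}{y}-P(0)+(r+y)K(y).\label{eq:V}
\end{align}

\textit{Step 2: properties (a) and (b).} We claim that for $h(s)=s^{d+1}$ and large $r$,
\begin{equation}\label{eq:open}
\begin{gathered}
\mu>0,\quad P(0)>0,\quad P_{d-1}<0,\quad b>d-1,\quad J_{d-2}<0,\\
\text{and all $d+1$ coefficients of $V(y,0)$ are positive.}
\end{gathered}
\end{equation}
Indeed, $d$ is odd, so $T(-1)=-(1+b)\,d!$ and $T(0)=-(d-1)!\,b$. We find
\begin{gather*}
\mu=\frac{(r-1)^{d+1}}r,\qquad P(0)=\frac1r,\qquad P_{d-1}=d+1-r,\qquad b=\frac{(r-1)^d}{r\,d!}-1,\\
\kappa=\frac1r+(d-1)!\,b-(d-2)2^{d+1},\\
J_{d-2}=-b-\frac{d(d-1)}2+r-d-1+2^{d+1}.
\end{gather*}
Since $d\geqslant3$, we have $b/r\to\infty$ as $r\to\infty$. This proves the first line of \eqref{eq:open}, and gives $\kappa\geqslant2^{d+1}$ for large $r$. The first term of \eqref{eq:V} is monic of degree $d$, and its coefficients have modulus at most $2^d$. The last term has degree $d-1$, and all its $d$ coefficients are at least $2^{d+1}$. Since $P(0)<1$, the second line of \eqref{eq:open} follows.

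Fix such an $r$. All the data depend continuously on $h$. Therefore \eqref{eq:open} remains true for $h(s)=\prod_{i=0}^d(s-s_i)$, where the $s_i$ are distinct real numbers sufficiently close to $0$. By \eqref{eq:line}, each polynomial $C(1+z-s_i,z)$ then has $d$ simple positive roots, close to $1,\ldots,d-1,b$. At these roots $y=1+z-s_i$ is positive. By \eqref{eq:syz}, we obtain $d(d+1)$ nondegenerate positive solutions of the system in (b). Fix this $h$. Then (a) and (b) hold, apart from the scaling of $C$.

\textit{Step 3: a multiple intersection far from the origin.} Put $\zeta=-P_{d-1}/d>0$. For $a>0$, the polynomials $(z-\zeta)^d$ and $C(a,z)$ have the same coefficients of $z^d$ and $z^{d-1}$. So we can write
\begin{equation}\label{eq:alpha}
(z-\zeta)^d-C(a,z)=\sum_{k=0}^{d-2}\alpha_kz^k .
\end{equation}
As $a\to\infty$, we have $\alpha_0=aK(a)+O(1)$, and $\alpha_k=-aJ_k+O(1)$ for $1\leqslant k\leqslant d-2$. In particular $\alpha_0>0$ and $\alpha_{d-2}>0$ for large $a$. Define
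\begin{equation}\label{eq:tilde}
\tilde C=C+\alpha_0\Bigl(\frac ya\Bigr)^d+\Bigl(\frac ya\Bigr)^2\sum_{k=1}^{d-2}\alpha_kz^k,
\qquad \tilde U=\mu\Bigl(1-\frac ya\Bigr)^d .
\end{equation}
The part of $\tilde C$ of degree $d$ is
\[
z^d+\alpha_0a^{-d}y^d+\alpha_{d-2}a^{-2}y^2z^{d-2},
\]
and $\tilde C(0,0)=C(0,0)$, $\tilde U(0,z)=\mu$. So (a) is preserved. Since $\deg K=d-2$, we have $\tilde C\to C$ and $\tilde U\to U$ coefficientwise as $a\to\infty$. So (b) is preserved for large $a$. Moreover,
\[
\tilde C(a,z)=(z-\zeta)^d,\qquad V(a,\zeta)=a^d+O(a^{d-1}).
\]
Fix $a$ so large that (a) and (b) hold for $(\tilde C,\tilde U,V)$ and $\gamma:=V(a,\zeta)/\zeta^d>0$.

\textit{Step 4: property (c).} In \eqref{eq:alpha}, replace $(z-\zeta)^d$ by $\prod_{j=1}^d(z-\zeta_j)$, where the $\zeta_j$ are distinct real numbers close to $\zeta$ with sum $d\zeta$. Redefine the $\alpha_k$ and $\tilde C$ accordingly. Then replace $\tilde U$ by $\mu\prod_{i=1}^d(1-y/a_i)$, where the $a_i$ are distinct and so close to $a$ that each $\tilde C(a_i,z)$ has $d$ simple real roots near $\zeta$.

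These changes can be made arbitrarily small. Hence $\alpha_0$ and $\alpha_{d-2}$ stay positive, and (a) and (b) persist. The system $\tilde C=\tilde U=0$ now has $d^2$ nondegenerate real solutions, as close to $(a,\zeta)$ as we wish. This gives (c).
\end{proof}

\begin{Proposition}\label{prop:induction}
Let $d\geqslant3$ and $n\geqslant1$ be odd, and let $\eta>0$. There is an admissible map $F:\R^n\to\R^n$ of degree $d$ such that
\begin{itemize}
\item[(i)] $F$ has $E_n$ simple positive eigenpoints, and their positive representatives have positive eigenvalues;
\item[(ii)] the system $F_1=\cdots=F_{n-1}=0$, $x_n=1$ has $d^{n-1}$ nondegenerate positive solutions $\bp$, each with $|F_n(\bp)-1|<\eta$.
\end{itemize}
\end{Proposition}

\begin{proof}
For $n=1$ take $F=x_1^d$. Suppose that the statement holds in dimension $n$ for every tolerance. Given $\eta$, choose $C,U,V,\gamma$ by Lemma \ref{lem:plane}. There is $\eta'>0$ such that (b) and (c) of that lemma remain true when $C$ is replaced by $C+\theta$ with $|\theta|<\eta'$. Choose $F$ in dimension $n$ with tolerance $\eta'$.

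Let $\hat C=x_n^dC(y/x_n,z/x_n)$, and define $\hat U$ and $\hat V$ in the same way. For $\epsilon>0$ put
\[
G(\bx,y,z)=\bigl(F_1,\ \ldots,\ F_{n-1},\ F_n-x_n^d+\hat C,\ \epsilon\hat U,\ \epsilon\hat V\bigr).
\]
The monomials of $\hat C$ without $x_n$ form the part of $C$ of degree $d$. Thus $G$ is admissible by (a). We find two families of eigenpoints.

\textit{First family.} Let $F(\bx_*)=\lambda_*\bx_*$, with $\bx_*>0$ and $\lambda_*>0$, be one of the eigenpairs in (i). Since $C(0,0)=1$, the vector $(\bx_*,0,0)$ is an eigenvector of $G$ when $\epsilon=0$. At this point $DG-\lambda_*I$ is block triangular, with diagonal blocks $DF(\bx_*)-\lambda_*I$ and $-\lambda_*I_2$. So the eigenpoint is simple and persists for small $\epsilon>0$. The last two equations are
\[
\lambda y=\epsilon\hat U,\qquad \lambda z=\epsilon\hat V.
\]
They show that $y,z>0$, because $\lambda_*$, $U(0,0)$ and $V(0,0)$ are positive. This gives $E_n$ simple positive eigenpoints with positive eigenvalues.

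\textit{Second family.} Normalize $x_n=1$ and write $\lambda=\epsilon\nu$. The eigenvalue equations become
\begin{gather*}
F_i(\bx)=\epsilon\nu x_i\quad(i<n),\qquad F_n(\bx)-1+C(y,z)=\epsilon\nu,\\
U(y,z)=\nu y,\qquad V(y,z)=\nu z .
\end{gather*}
At $\epsilon=0$, the first $n-1$ equations have the $d^{n-1}$ solutions $\bp$ of (ii). For each of them put $\theta=F_n(\bp)-1$. Where $y>0$, the remaining equations are equivalent to
\[
C+\theta=0,\qquad yV-zU=0,\qquad \nu=U/y .
\]
By (b), they have $d(d+1)$ nondegenerate solutions with $y,z,\nu>0$. The full Jacobian matrix is block triangular, so all these solutions persist for small $\epsilon>0$. This gives $d^n(d+1)$ simple positive eigenpoints with positive eigenvalues.

As $\epsilon\to0$, the ratio $y/x_n$ tends to $0$ in the first family and to positive limits in the second. Hence the families are disjoint, and \eqref{eq:E} gives (i) in dimension $n+2$.

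In the chart $x_n=1$, the system $G_1=\cdots=G_{n+1}=0$ is solved by $\bx=\bp$ and $C+\theta=U=0$. By (c), this gives $d^{n+1}$ nondegenerate positive solutions. They remain nondegenerate in the chart $z=1$, where the value of $G_{n+2}$ at them is $\epsilon V(y,z)/z^d$. By (c) again, $G/(\epsilon\gamma)$ satisfies (ii). This positive scaling preserves admissibility and (i).
\end{proof}

\begin{Corollary}\label{cor:evenorder}
Let $m$ be even. Some tensor in $\R^{[m,n]}_{>0}$ has $E_n$ simple positive eigenpoints if $n$ is odd, and at least $E_n-1$ if $n$ is even.
\end{Corollary}

\begin{proof}
For odd $n$, combine Proposition \ref{prop:induction} with Lemma \ref{lem:shift}. For even $n$, take $F$ from Proposition \ref{prop:induction} in dimension $n-1$ and put
\[
G(\bx,y)=\Bigl(F(\bx),\ \epsilon^{-1}\prod_{j=1}^d(jx_{n-1}-y)\Bigr).
\]
This map is admissible. For each positive eigenpair $(\lambda,\bx)$ of $F$ with $x_{n-1}=1$, the last equation is $\prod_j(j-y)=\epsilon\lambda y$. It has $d$ simple positive roots for small $\epsilon>0$. The Jacobian matrix is block triangular, so $G$ has $dE_{n-1}=E_n-1$ simple positive eigenpoints. Apply Lemma \ref{lem:shift}.
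\end{proof}

\subsection{The intermediate numbers}

Let $\mathbb T$ be either $\R^{[m,n]}$ or its subspace of symmetric tensors, and let $\mathbb T_{>0}$ be the open convex cone of its positive elements. Let $\Delta\subset\mathbb T_{>0}$ consist of the tensors having a positive eigenpoint that is not simple. We show that $N$ changes by at most two at a general point of $\Delta$. The key step is the classical argument that a general point of a discriminant hypersurface determines its point of tangency (see \cite[Chapter 1]{GKZ}).

\begin{Lemma}\label{lem:between}
Let $\A_0,\A_1\in\mathbb T_{>0}\setminus\Delta$. Every odd integer between $N(\A_0)$ and $N(\A_1)$ equals $N(\A)$ for some $\A\in\mathbb T_{>0}\setminus\Delta$.
\end{Lemma}

\begin{proof}
Let $S_+$ be the set of positive unit vectors, and put
\[
X=\{(\A,\bx)\in\mathbb T_{>0}\times S_+\ |\ \A\bx^d\in\R\bx\}.
\]
For $\bx\in S_+$ and $\bw\neq\mathbf 0$, consider the linear functional $\varphi_{\bw,\bx}(\B)=\bw^\top\B\bx^d$ on $\mathbb T$. We have
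\begin{equation}\label{eq:functional}
\varphi_{\bw,\bx}(\by\circ\cdots\circ\by)=(\bw^\top\by)(\bx^\top\by)^d .
\end{equation}
So $\varphi_{\bw,\bx}\neq0$, and the map $\B\mapsto\B\bx^d$ is onto $\R^n$. Hence $X$ is a smooth semialgebraic manifold of dimension $\dim\mathbb T$. Since $d\geqslant2$, unique factorization in \eqref{eq:functional} also shows that the line spanned by $\varphi_{\bw,\bx}$ determines $\bx\in S_+$.

The projection $\pi:X\to\mathbb T_{>0}$ is proper, because a positive tensor has no eigenvector on the boundary of $S_+$. For $(\A,\bx)\in X$, let $\Pi$ be the orthogonal projection onto $\bx^\perp$, and put $L=\Pi(DF(\bx)-\lambda I)|_{\bx^\perp}$, where $F(\bx)=\A\bx^d=\lambda\bx$. The tangent space of $X$ consists of the pairs $(\B,\bv)$ with $\bv\perp\bx$ and $\Pi\B\bx^d+L\bv=\mathbf 0$. Thus $(\A,\bx)$ is critical for $\pi$ exactly when the eigenpoint is not simple. In that case the image of $D\pi$ is annihilated by $\varphi_{\bw,\bx}$, for any nonzero $\bw\in\bx^\perp$ orthogonal to the image of $L$. It follows that $\Delta$ is the set of critical values of $\pi$. It is closed in $\mathbb T_{>0}$ and has positive codimension, and $N$ is locally constant outside it.

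Remove from $\Delta$ a closed semialgebraic set of codimension at least two in $\mathbb T$, so that the remainder $\Delta'$ is a smooth hypersurface or is empty. Partition the critical points lying over $\Delta'$ into finitely many smooth semialgebraic manifolds. Remove also the closure of the critical values of their projections to $\Delta'$. By Sard's theorem, the whole removed set $\Delta_0$ still has codimension at least two.

Let $\A\in\Delta\setminus\Delta_0$. At each critical point $(\A,\bx)$, the image of $D\pi$ contains the tangent hyperplane of $\Delta$ at $\A$. So this hyperplane is the kernel of some $\varphi_{\bw,\bx}$, and it determines $\bx$. Therefore exactly one critical point lies over $\A$.

Apply Sard's theorem to the radial projection from $\A_0$. After a small change of $\A_1$, which preserves $N(\A_1)$, the segment $\A_t=(1-t)\A_0+t\A_1$ misses $\Delta_0$ and meets $\Delta$ transversally in finitely many points. Let $t_*$ be the parameter of one of them. The map $\pi$ is transverse to the segment. So near the unique critical point over $\A_{t_*}$, the preimage of the segment is a smooth arc. On each of the two halves of this arc there is no further critical point, and hence $t$ is strictly monotone. Each half thus contributes one eigenpoint on exactly one side of $t_*$.

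The other points of the fiber over $\A_{t_*}$ are simple. They are finite in number, since the fiber is compact and discrete, and they contribute equally on both sides. By properness there are no other contributions. Hence $N(\A_t)$ changes by $0$ or $\pm2$ at $t_*$. Its values are odd by Theorem \ref{thm:odd}, and the lemma follows.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Let $m\geqslant3$ and $n\geqslant2$. For an integer $k$, the following are equivalent.
\begin{itemize}
\item[(i)] Some irreducible $\A\in\R^{[m,n]}_{\geqslant0}$ with isolated positive Z-eigenpairs has exactly $k$ of them, counting multiplicities.
\item[(ii)] The integer $k$ is odd and $1\leqslant k\leqslant\dfrac{(m-1)^n-1}{m-2}$.
\item[(iii)] Some $\A\in\R^{[m,n]}_{>0}$ has exactly $k$ positive Z-eigenpairs, all simple.
\end{itemize}
If $m$ is odd, the tensor in (iii) can be chosen symmetric.
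\end{Theorem}

\begin{proof}
Assume (i). Then $k$ is odd by Theorem \ref{thm:odd}. Under a small generic perturbation of $\A$, the positive Z-eigenpairs split into $k$ distinct complex solutions of \eqref{eq:Z}. Their eigenvectors are close to positive unit vectors, so no two are opposite. They therefore give $k$ distinct eigenpoints, and $k\leqslant E_n$ by Theorem \ref{thm:CS}.

Assume (ii). Let $\mathbb T$ be the space of symmetric tensors if $m$ is odd, and $\R^{[m,n]}$ otherwise. Proposition \ref{prop:oddorder} or Corollary \ref{cor:evenorder} gives $\A_1\in\mathbb T_{>0}$ with at least $k$ simple positive eigenpoints. Here we use that $k\leqslant E_n-1$ when $m$ and $n$ are both even. After a small perturbation, $\A_1\notin\Delta$ and $N(\A_1)\geqslant k$. The tensor $\A_0=\be\circ\cdots\circ\be$ lies outside $\Delta$ and has $N(\A_0)=1$. Lemma \ref{lem:between} gives (iii) with $\A\in\mathbb T$.

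Finally, (iii) implies (i) because positive tensors are irreducible.
\end{proof}

\subsection{Symmetric tensors of even order}

The last assertion of Theorem \ref{thm:main} fails when $m$ is even and $n\geqslant3$, for a topological reason.

\begin{Theorem}\label{thm:sym}
Let $m$ be even. If $\A\in\R^{[m,n]}_{\geqslant0}$ is symmetric and irreducible, and its positive Z-eigenpairs are isolated, then $N(\A)\leqslant E_n-n+1$.
\end{Theorem}

\begin{proof}
Choose a symmetric positive tensor $\B$ close to $\A$ with exactly $E_n$ eigenpoints, all simple. As above, $N(\A)$ of them are close to positive eigenpoints of $\A$, and each of these is either positive or nonreal. It suffices to find $n-1$ real eigenpoints of $\B$ that are not positive.

Consider the even function $f(\bx)=\bx^\top\B\bx^d$ on the unit sphere $S$. Its gradient $m(\B\bx^d-f(\bx)\bx)$ has a positive $i$th component whenever $\bx\geqslant0$ and $x_i=0$. So the ascending gradient flow never leaves $S_+$ or $-S_+$. The descending flow therefore preserves the compact symmetric set $M=S\setminus(S_+\cup-S_+)$. This set contains the sphere $\{\bx\in S\,|\,\be^\top\bx=0\}$, whose Krasnoselskii genus is $n-1$.

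We apply the Lusternik--Schnirelmann argument \cite[Section II.5]{St} inside $M$. Put $M_a=\{\bx\in M\,|\,f(\bx)\leqslant a\}$. The critical points of $f$ in $M$ at level $a$ form a finite symmetric set. They have a symmetric open neighborhood $W$ whose closure has genus at most one, and we take $W=\emptyset$ if there are none. For small $\epsilon>0$, the descending flow gives an odd continuous map from $M_{a+\epsilon}\setminus W$ to $M_{a-\epsilon}$. Hence the genus of $M_a$ increases only at critical levels, and by at most one at each. It increases from $0$ to at least $n-1$. So $M$ contains at least $n-1$ antipodal pairs of critical points, which are the required eigenpoints.
\end{proof}

\section{Convergence of the homotopy continuation method}

In this section $\A$ is any nonnegative tensor. It may be reducible, and its eigenpairs need not be isolated. Semialgebraic geometry has been used to obtain limits of other homotopy paths \cite{SSZ}, and fractional power series underlie the endgames of numerical continuation \cite{MSW}. We combine these ideas with the eigenpoint count.

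\begin{Theorem}\label{thm:branches}
Let $\A\in\R^{[m,n]}_{\geqslant0}$, and let $\bc\in\R^n_{>0}$ be generic. There are $t_0\in(0,1)$ and an odd integer $k\leqslant E_n$ such that the following hold.
\begin{itemize}
\item[(i)] The solutions of $H_{\rm Z}=\mathbf 0$ in $\R^{n+1}_{>0}\times(t_0,1)$ form $k$ disjoint smooth graphs $t\mapsto(\bx_j(t),\lambda_j(t))$.
\item[(ii)] Near $t=1$, each $(\bx_j(t),\lambda_j(t))$ is a convergent power series in $(1-t)^{1/q_j}$, for an integer $q_j\leqslant E_n$. Its constant term is a nonnegative Z-eigenpair of $\A$.
\end{itemize}
\end{Theorem}

\begin{proof}
$(i)$ By Theorem \ref{thm:curve}, the positive solutions with $0<t<1$ form a smooth semialgebraic curve. Its projection to $t\in(0,1)$ is proper, because $\A(t)>0$, $\|\bx\|=1$ and $\lambda=\bx^\top\A(t)\bx^d$. By Sard's theorem the projection has finitely many critical values. Choose $t_0<1$ above all of them. Over $(t_0,1)$ the projection is a proper local diffeomorphism, so the curve is a finite disjoint union of graphs.

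On these graphs the full Jacobian matrix of $H_{\rm Z}$ has rank $n+1$, and its kernel has a nonzero $t$-component. Hence all positive Z-eigenpairs of $\A(t)$ are simple for $t\in(t_0,1)$. By Theorem \ref{thm:main}, their number $k$ is odd and at most $E_n$.

$(ii)$ Fix $j$ and put $\bu(t)=\bx_j(t)/\be^\top\bx_j(t)$. This function is bounded and semialgebraic. By Puiseux's theorem, $\bu(1-\tau^q)=\phi(\tau)$ for small $\tau>0$, where $\phi$ is holomorphic near $0$. Take $q$ minimal. Put $\nu(\tau)=\be^\top\A(1-\tau^q)\phi(\tau)^d$. The identities
\begin{equation}\label{eq:puiseux}
\A(1-\tau^q)\phi(\tau)^d=\nu(\tau)\phi(\tau),\qquad \be^\top\phi(\tau)=1
\end{equation}
hold for small $\tau>0$, and hence for all small complex $\tau$. The Jacobian determinant of this system with respect to $(\phi,\nu)$ is holomorphic in $\tau$ and nonzero for small $\tau>0$. It is therefore nonzero on a punctured disc.

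By minimality, $q$ and the exponents occurring in $\phi$ have greatest common divisor one. So the $q$ functions $\phi(\omega\tau)$ with $\omega^q=1$ are distinct, and their values are distinct for small $\tau\neq0$. By \eqref{eq:puiseux}, they give $q$ distinct simple eigenpoints of the single tensor $\A(1-\tau^q)$. Thus $q\leqslant E_n$.

The vector $\phi(0)$ is real and nonzero. Hence $\bx_j=\bu/\|\bu\|$ and $\lambda_j=\bx_j^\top\A(t)\bx_j^d$ are also analytic in $\tau$ at $0$. Their values at $\tau=0$ are nonnegative and solve \eqref{eq:Z}.
\end{proof}

Every odd $k\leqslant E_n$ occurs in Theorem \ref{thm:branches}: take $\A$ as in Theorem \ref{thm:main}(iii). The next corollary proves the conjecture stated after Theorem 3.5 of \cite{KLL}.

\begin{Corollary}\label{cor:conv}
Let $\A\in\R^{[m,n]}_{\geqslant0}$, and let $\bc\in\R^n_{>0}$ be generic. The solution curve of Theorem \ref{thm:curve} has finite length and converges to a nonnegative Z-eigenpair $(\lambda_*,\bx_*)$ of $\A$. There is a constant $M$, depending on $\A$ and $\bc$, such that
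\[
\|\bx(s)-\bx_*\|+|\lambda(s)-\lambda_*|\leqslant M\,(1-t(s))^{1/E_n}\qquad\text{for }0\leqslant s<s_{\max}.
\]
\end{Corollary}

\begin{proof}
Since $t(s)\to1$, the curve lies on a single graph of Theorem \ref{thm:branches} for all $s$ beyond some finite $s_1<s_{\max}$. Being parameterized by arc length, it traverses that graph monotonically. The graph is analytic in $\tau=(1-t)^{1/q}$ up to $\tau=0$, with $q\leqslant E_n$. This gives the finite length, the limit, and the estimate near $s_{\max}$. On a compact initial interval $1-t(s)$ is bounded away from zero, so the estimate extends after increasing $M$.
\end{proof}

\section{Examples}

The first example displays the polynomials of Lemma \ref{lem:plane} in the lowest even order.

\begin{Example}\rm
Let $m=4$, $r=20$ and $h(s)=s^4$. Step 1 of the proof gives $U=19^4/20$ and
\[
C=z^3-16z^2+326z+\frac1{20}-\frac{3259}{120}\,yz-\frac{2891}{30}\,y-16y^2 .
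\]
One checks that
\begin{align*}
C(1+z,z)&=(z-1)(z-2)\Bigl(z-\frac{6739}{120}\Bigr),\\
V(y,0)&=y^3+12y^2+\frac{12671}{30}\,y+\frac{115397}{60}.
\end{align*}
So \eqref{eq:open} holds. Splitting the root of $h$ replaces the line $y=1+z$ by four parallel lines, each meeting the perturbed cubic $C=0$ in three positive points. These twelve points, together with one eigenpoint near a coordinate vector, lead to a tensor in $\R^{[4,3]}_{>0}$ with $13$ positive Z-eigenpairs. By Theorem \ref{thm:sym}, the count is at most $11$ for a symmetric tensor of this size.
\end{Example}

The second example shows that the exponent in Corollary \ref{cor:conv} must be exponentially small in $n$.

\begin{Example}\label{ex:slow}\rm
Let $n\geqslant2$, and let $\A\geqslant0$ represent the map
\[
F_1=x_1^d+x_n^d,\qquad F_2=x_1^{d-1}x_2,\qquad F_i=x_{i-1}^d\quad(3\leqslant i\leqslant n).
\]
Suppose that $F(\bx)=\lambda\bx$ with $\bx\geqslant0$. If $x_1=0$, the equations give successively $x_n=0,\ldots,x_2=0$. If $x_1=1$, they give $\lambda=1+x_n^d$, $x_2x_n^d=0$ and $\lambda x_i=x_{i-1}^d$ for $i\geqslant3$, so again $x_2=\cdots=x_n=0$. Thus $\bx_*=(1,0,\ldots,0)^\top$ is the only nonnegative Z-eigenvector, and the curve converges to it for every generic $\bc$.

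Along the curve put $\bu=\bx/x_1$ and $\epsilon=(1-t)(\bc^\top\bu)^d/t$. Then $\epsilon/(1-t)\to c_1^d$, and $F(\bu)+\epsilon\bc=\nu\bu$ with $\nu=1+u_n^d+\epsilon c_1\geqslant1$. Hence
\[
u_2u_n^d=\epsilon(c_2-c_1u_2),\qquad u_i\leqslant u_{i-1}^d+\epsilon c_i\quad(i\geqslant3).
\]
The inequalities give $u_n=O(u_2^{d^{n-2}}+\epsilon)$. The equation then gives $\epsilon=O(u_2^{d^{n-1}+1}+\epsilon^d)$. Since $d\geqslant2$, there is $M'>0$ such that near the end of the curve
\[
\|\bx-\bx_*\|\geqslant M'(1-t)^{1/(d^{n-1}+1)} .
\]
For $n=2$ this exponent equals $1/E_2$, so Corollary \ref{cor:conv} is sharp. In general $E_n<d^n/(d-1)$, so the exponent $1/E_n$ is optimal up to a factor smaller than $d/(d-1)\leqslant2$.
\end{Example}

\section{Conclusions}

For irreducible nonnegative tensors of order at least three with isolated positive Z-eigenpairs, parity and the complex bound $E_n$ are the only restrictions on the number of these eigenpairs. The same holds for symmetric tensors of odd order, while in even order symmetry lowers the upper bound to $E_n-n+1$. The homotopy curve from a generic positive rank-one tensor has finite length and converges for every nonnegative target.

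Two questions are not settled here. We do not know whether the bound $E_n-n+1$ is always attained by symmetric tensors of even order. For $n\geqslant3$, we have located the best general convergence exponent only between $1/E_n$ and $1/(d^{n-1}+1)$.

\end{document}
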